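# Power-Law Hashing: A Phase Transition in the Worst-Case Length of GoldFinger Fingerprints

Claude

*Autonomous unpublished manuscript*

**Abstract**—GoldFinger builds K-Nearest-Neighbor (KNN) graphs by hashing profiles into bit arrays and using the Jaccard index of the arrays in place of that of the profiles. We ask how short the arrays can be when this estimator is kept and the hash function may be tailored to the dataset. Take $n$ users whose profile sizes differ by a factor of at most $\Delta$. Require that, however ties are broken, no user lose more than $\varepsilon$ in average similarity to its $k$ neighbors. For fixed $k$ and $\varepsilon$, large $\Delta$, and $n\ge\Delta^3$, the worst-case length is $\Theta(\log\Delta\log n)$ if $1/4<\varepsilon<1$. It is $\Delta^{\gamma+o(1)}\log n$ if $0<\varepsilon<1/4$, where $\gamma\in(0,1)$ solves $1+\varepsilon^\gamma=2^{1-\gamma}$. The upper bounds hash items at random according to a power law, with a single hash function once every profile has at least $C_\varepsilon\log n$ items. The lower bounds allow any number of hash functions, chosen with full knowledge of the dataset.

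**Index Terms**—KNN graphs, fingerprints, Jaccard index, hash learning, lower bounds

## 1 Introduction

Most of the work in building a KNN graph goes into comparing profiles. GoldFinger, due to Guerraoui, Kermarrec, Niot, Ruas and Taïani [9], makes each comparison cheap. It hashes a profile into a *Single Hash Fingerprint* (SHF) of $b$ bits and computes Jaccard's index on the fingerprints, so that existing KNN algorithms run on them unchanged.

The guarantee in [9] requires $b$ to grow linearly with the largest profile. Two remarks in that paper suggest that fewer bits could suffice. First, a biased estimator is acceptable as long as it orders candidates correctly. Second, the hash function can be adapted to the data. The authors propose AdaptHash, which balances the load of the bits, and ask whether hash learning could do better.

Together these remarks raise a question. *If only the resulting KNN graph matters, and the hash function is the best possible one for the dataset, how many bits does GoldFinger need?*

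We answer it asymptotically, in the worst case, for fixed $k$ and fixed tolerances. The governing parameter is the *spread* $\Delta$, the ratio of the largest profile size to the smallest. Our contributions are as follows.

1. We show that a deliberately unbalanced random hash makes GoldFinger rank candidates by a power mean. For profiles of at least $C\log n$ items, this gives SHFs whose length is sublinear in $\Delta$ and otherwise independent of the profile sizes.
2. We prove that no tailored hash achieves a better exponent of $\Delta$ when $n\ge\Delta^3$. With a smaller exponent, a constant fraction of the users can lose all their true neighbors.
3. We locate exactly the transition from logarithmic to polynomial dependence on $\Delta$. For an additive loss per user, it occurs at $1/4$.

We review earlier work in Sec. 2 and present the problem and the construction in Sec. 3. We then build hard datasets (Sec. 4), prove the lower bounds (Sec. 5), study the effect of the tolerance (Sec. 6), and discuss the scope of the results (Sec. 7) before concluding (Sec. 8).

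## 2 Related work

The closest work is [9], which bounds the error of a uniform hash by $O(|P\cup Q|/b)$. Pratap, Sohony and Kulkarni [14] fold sets by parity, and obtain a multiplicative guarantee with a length quadratic in the largest set size. In chemistry, SHFs are called folded fingerprints. Their bias has been measured [18] and analyzed [16], and Sort & Slice [5] is a data-dependent alternative. Christiani and Pagh [4] give reductions between set similarities when the set sizes are fixed. The difficulty we study comes from having one hash function serve many sizes.

A second line of work changes the estimator or the encoding. It includes corrected similarities [15], MinHash [3], [12], SetSketch [7] and signed folding [16]. These methods lie outside our model (see Sec. 7).

Lower bounds for data-dependent embeddings are known for Euclidean distances [11] and for their ordering [1]. We know of no earlier lower bound for KNN graphs built from tailored SHFs.

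We borrow several ingredients. Geometrically decreasing bit probabilities are due to Flajolet and Martin [8], and our case $\gamma=0$ is a smoothed form of their sketch, as in [13]. Occupancy under power laws goes back to Karlin [10]. Lemma 2 uses the union bound over hypotheses familiar from learning theory [2]. The sets of Sec. 4.3 spread their mass evenly over many scales, as embezzling states do [17].

## 3 Problem, Intuition, and Approach

### 3.1 Notations and problem definition

Each user $u$ has a nonempty finite profile $P_u$ of items, and different users may have equal profiles. Jaccard's index is $J(P,Q)=|P\cap Q|/|P\cup Q|$.

An *OR-fingerprinting* of length $b$ gives each item $e$ a set $h(e)\subseteq\{0,\dots,b-1\}$ of positions, and sets $h(P)=\bigcup_{e\in P}h(e)$. SHFs, including those of AdaptHash, are the case $|h(e)|=1$. Bloom filters and binary Sort & Slice are also covered. The *weight* of $P$ is $w(P)=|h(P)|$. GoldFinger's estimator is

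$$\widehat J(P,Q)=\frac{|h(P)\cap h(Q)|}{|h(P)\cup h(Q)|},\tag{1}$$

with $0/0=0$. An *admissible neighborhood* of $u$ is a set of $k$ other users with the largest values of $\widehat J(P_u,\cdot)$, ties being broken in any way.

Fix $k$ and thresholds $0<j_2<j_1<1$. A user is *misled* if some admissible neighborhood contains a user of true similarity at most $j_2$ and omits one of true similarity at least $j_1$. Let $B(n,\Delta)$ be the least $b$ such that every dataset with at most $n$ users and spread at most $\Delta$ has an OR-fingerprinting of length $b$ that misleads nobody. The fingerprinting may depend on the dataset arbitrarily.

We write

$$M_\gamma(p,q)=\Big(\frac{p^\gamma+q^\gamma}{2}\Big)^{1/\gamma},\qquad M_0(p,q)=\sqrt{pq},\qquad \mu=\frac{1+j_2}{2}.$$

As $\gamma$ goes from $0$ to $1$, the power mean $M_\gamma(1,j_1)$ increases strictly and continuously from $\sqrt{j_1}$ to $(1+j_1)/2>\mu$. So if $\sqrt{j_1}\le\mu$, there is a unique $\gamma^*\in[0,1)$ with

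$$M_{\gamma^*}(1,j_1)=\mu.\tag{2}$$

**Theorem 1.** *Fix $k$ and $0<j_2<j_1<1$. As $\Delta\to\infty$, uniformly over $n\ge\Delta^3$,*

$$B(n,\Delta)=\begin{cases}\Theta(\log\Delta\,\log n)&\text{if }4j_1>(1+j_2)^2,\\[2pt] \Delta^{\gamma^*+o(1)}\log n&\text{otherwise.}\end{cases}$$

The upper bounds follow from Theorem 2 and the lower bounds from Theorem 3. Throughout, constants may depend on the fixed parameters, but not on $n$, $\Delta$ or the profile sizes.

### 3.2 Intuition

Let $p=|P|/|P\cup Q|$ and $q=|Q|/|P\cup Q|$, so that $J=p+q-1$. If weights grow like the $\gamma$-th power of set sizes, then $\widehat J\approx p^\gamma+q^\gamma-1$. The true index thus ranks candidates by the arithmetic mean of $p$ and $q$, while GoldFinger ranks them by $M_\gamma(p,q)$.

Lowering $\gamma$ shortens the fingerprints, but it favors candidates of the user's own size over nested ones. In the limit $\gamma=0$, a disjoint profile of equal size, with $(p,q)=(\frac12,\frac12)$, ties with a nested profile of similarity $\frac14$, with $(p,q)=(1,\frac14)$. This is the source of the constant $1/4$.

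Conversely, suppose that weights depend only on sizes. Ranking a superset of similarity $j_1$ above an equal-sized profile of similarity $j_2$ requires

$$\frac{2}{w(x/\mu)}<\frac1{w(x)}+\frac1{w(x/j_1)}.$$

Thus $1/w$ is subharmonic for a random walk on the scale of sizes. The drift of this walk changes sign at $j_1=\mu^2$, and $x^{-\gamma^*}$ is harmonic for it. Secs. 4 and 5 turn this observation into a proof for arbitrary hash functions.

### 3.3 Power-law hashing

Suppose that profile sizes lie in $[s,\Delta s]$, with $n,\Delta\ge2$. Fix $\gamma\in[0,1)$, a large constant $\Lambda$, and $K=\Theta(\log n)$. Let $\nu$ be the measure $\lambda^{-1-\gamma}\,d\lambda$ on $[1/(\Lambda\Delta),\Lambda]$, and let $\|\nu\|$ be its mass.

For $x=1,\dots,\lfloor K\|\nu\|\rfloor$, define $\lambda_x$ by $\nu([\lambda_x,\Lambda])=x/K$. Hash each item independently to position $x$ with probability $\pi_x=\lambda_x/s$, and to position $0$ with the remaining probability. This is possible when $s\ge K\Lambda^{1-\gamma}/(1-\gamma)$, because $\sum_x\lambda_x\le K\int\lambda\,d\nu$. The length is

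$$b=O(\Delta^\gamma\log n)\ \text{ if }\gamma>0,\qquad b=O(\log\Delta\,\log n)\ \text{ if }\gamma=0.\tag{3}$$

The construction uses nothing about the dataset except $n$, $s$ and $\Delta$.

### 3.4 Formal analysis of the ranking

**Lemma 1.** *Fix $\gamma\in[0,1)$ and $\theta\in(0,\frac12)$. One can choose $K=\Theta(\log n)$ and positive constants $\Lambda,A,C$ so that the following holds with probability at least $1-1/n$ when $s\ge C\log n$. For every union $X$ of one or two profiles, with $\tau=|X|/s$,*

$$w(X)=(1\pm\theta)KA\tau^\gamma\ \text{ if }\gamma>0,\qquad w(X)=K(A+\ln\tau\pm\theta)\ \text{ if }\gamma=0.$$

*In the second case $A\ge1+1/\theta$.*

*Proof.* We ignore position $0$, which changes weights by at most one. Position $x$ is unset with probability $\zeta_x=(1-\pi_x)^{|X|}$, and

$$0\le e^{-\tau\lambda_x}-\zeta_x\le |X|\pi_x^2e^{-|X|\pi_x}\le\pi_x.$$

Comparing a monotone sum with its integral then gives $|\mathbb E\,w(X)-KF(\tau)|\le2$, where

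$$F(\tau)=\int(1-e^{-\tau\lambda})\,d\nu=\tau^\gamma\int_{\tau/(\Lambda\Delta)}^{\tau\Lambda}\frac{1-e^{-y}}{y^{1+\gamma}}\,dy.$$

For $1\le\tau\le4\Delta$, the lower limit is at most $4/\Lambda$ and the upper limit is at least $\Lambda$. Let $\Lambda\to\infty$. If $\gamma>0$, the last integral tends to a positive constant $A$. If $\gamma=0$, it equals $A+\ln\tau+o(1)$, where $A$ is $\ln\Lambda$ plus Euler's constant. Both estimates are uniform in $\tau$ and $\Delta$. Fix $\Lambda$ so large that they use at most half the permitted error, and that $A\ge1+1/\theta$ if $\gamma=0$.

The variances of the bits sum to

$$V=\sum_x(\zeta_x-\zeta_x^2)\le K\big(F(2\tau)-F(\tau)\big)+4=O(K\tau^\gamma).$$

When balls are thrown independently into bins, the indicators of nonempty bins are negatively associated. Their sum therefore has a moment generating function no larger than in the independent case [6]. Bernstein's inequality then bounds the probability of a deviation $a$ by $2\exp(-a^2/(2V+2a/3))$. For $a$ a small constant times $K\tau^\gamma$, this is at most $n^{-3}$ once $K$ is a large multiple of $\log n$. A union bound over at most $n^2$ sets concludes. □

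**Theorem 2.** *Fix $\gamma\in[0,1)$ and $\eta\in(0,1)$. There is a constant $C$ such that, for any dataset of at most $n$ profiles with sizes in $[s,\Delta s]$ and $s\ge C\log n$, power-law SHFs of length (3) have the following property with probability at least $1-1/n$. For all profiles $P,Q,R$,*

$$\widehat J(P,R)\ge\widehat J(P,Q)\ \Longrightarrow\ J(P,R)\ge2M_\gamma\big(1,J(P,Q)\big)-1-\eta.\tag{4}$$

*Proof.* For a pair of similarity $J$, the relative sizes $p,q$ lie in $[J,1]$ and sum to $1+J$. Concavity of $x^\gamma$, or of $\ln x$, gives

$$M_\gamma(1,J)\le M_\gamma(p,q)\le(1+J)/2.$$

Let $m_Q$ and $m_R$ be the values of $M_\gamma(p,q)$ for the pairs $(P,Q)$ and $(P,R)$. Suppose that the conclusion of (4) fails. Then $m_Q>m_R+\eta/2$ and $m_Q>1/2$. We show that $\widehat J(P,Q)>\widehat J(P,R)$ on the event of Lemma 1.

If $\gamma>0$, then

$$\widehat J(P,Q)=\frac{w(P)+w(Q)}{w(P\cup Q)}-1=2m_Q^\gamma-1+O(\theta),$$

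and likewise for $R$. Since $m_Q^\gamma-m_R^\gamma\ge\gamma\eta/2$, a small enough $\theta$ suffices.

If $\gamma=0$, take $\theta=\eta/16$. The Hamming distance between $h(P)$ and $h(Q)$ is

$$d_Q=2w(P\cup Q)-w(P)-w(Q)=K(-2\ln m_Q\pm4\theta),$$

and likewise for $d_R$. Hence $d_Q\le2K$ and $d_R\ge d':=d_Q+\eta K/2$. Therefore

$$1-\widehat J(P,Q)\le\frac{d_Q}{w(P)}<\frac{d'}{w(P)+d'}\le\frac{d_R}{w(P)+d_R}\le1-\widehat J(P,R).$$

The strict step holds because $w(P)\ge16K/\eta$, so that $d_Qd'\le6K^2<w(P)\,\eta K/2$. □

Smaller profiles are handled by first replacing each item with $\lceil C\log n\rceil$ copies. This preserves all similarities and yields an OR-fingerprinting of the same length.

Now take $\gamma=0$ if $\sqrt{j_1}>\mu$, and any $\gamma\in(\gamma^*,1)$ otherwise. Then $2M_\gamma(1,j_1)-1-\eta>j_2$ for small $\eta$, so by (4) nobody is misled. This proves the upper bounds of Theorem 1, without the restriction $n\ge\Delta^3$.

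As an example, $O(\log\Delta\log n)$ bits suffice to rank similarity $0.5$ above similarity $0.4$, since $\sqrt{0.5}>0.7$.

## 4 Hard Datasets

A *test* is a triple of sets $(P,Q,R)$ with $J(P,Q)\ge j_1$ and $J(P,R)\le j_2$. A map $h$ from sets of items to sets of positions is *monotone* if $X\subseteq Y$ implies $h(X)\subseteq h(Y)$. We define $w$ and $\widehat J$ for such a map as before. It *passes* a test if $\widehat J(P,Q)>\widehat J(P,R)$.

### 4.1 From tests to KNN graphs

A failed test need not affect a KNN graph, because $P$ may have better neighbors than $Q$. Placing the tests on disjoint items does not help, since a tailored hash could then treat each one separately. We instead overlay many random copies on a small universe.

Call a user *fully misled* if its $k$ exact neighbors have similarity at least $j_1$, while some admissible neighborhood contains only users of similarity at most $j_2$.

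**Lemma 2.** *There is a constant $C_1=C_1(k,j_2)$ with the following property. Take a nonempty family of tests on $m$ items, whose sets have sizes in $[s,\Delta s]$ with $s\ge3\log_2n$. Suppose that every monotone map of length $b$ fails at least a fraction $\delta$ of the tests, and that $\delta n\ge C_1bm$. Then there is a dataset of at most $n$ users, with sizes in $[s,\Delta s]$, on which every OR-fingerprinting of length $b$ fully misleads at least $\delta n/(8k)$ users.*

*Proof.* Take a universe of $m'=\lceil4^{1/j_2}\rceil m$ items. Form $G=\lfloor n/(2k+1)\rfloor\ge n/(4k)$ independent groups. For each group, draw a uniform test $(P,Q,R)$ and a uniform injection of the $m$ items into the universe. Create one user with the image of $P$, $k$ users with the image of $Q$, and $k$ users with the image of $R$.

Let $X,Y$ be profiles from different groups. If $J(X,Y)>j_2$, then $Y$ contains a subset of $X$ with more than $j_2|X|$ items. This has probability at most

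$$2^{|X|}(m/m')^{j_2|X|}\le2^{-|X|}\le n^{-3}.$$

So with probability at least $1-1/n$, all similarities across groups are at most $j_2$.

Fix an OR-fingerprinting of the universe. Its composition with any injection is monotone, so the groups fail their tests independently, each with probability at least $\delta$. By Chernoff's bound, fewer than $\delta G/2$ groups fail with probability at most $e^{-\delta G/8}$. There are only $2^{bm'}$ OR-fingerprintings. For $C_1$ large, some outcome therefore has all cross-group similarities at most $j_2$, and at least $\delta G/2$ failed groups under every OR-fingerprinting.

In a failed group, the $k$ copies of $R$ score at least as high for $P$ as the copies of $Q$. Some admissible neighborhood of the first user thus omits every copy of $Q$. All remaining users have similarity at most $j_2$ with that user. □

If ties are broken uniformly at random, the last event still has probability at least $\binom{2k}{k}^{-1}$ in each failed group.

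### 4.2 Codes

Our first family of tests accounts for the factor $\log n$.

**Lemma 3.** *There is an integer $D=D(j_2)\ge2$ with the following property. Let $N\ge2$ and $Y\subset Z$, with $|Z|\ge D\max(|Y|,\log_2N)$. There are at most $N^2$ tests, on sets between $Y$ and $Z$ of size at least $|Z|/D$, such that any monotone map passing them has $w(Z)\ge w(Y)+\log_2N$.*

*Proof.* Let $\rho=j_2/8$ and $D\ge\rho^{-2}$. Form $N$ sets by adding each item of $Z\setminus Y$ to $Y$ independently with probability $\rho$. For $D$ large, Chernoff's bound shows that with positive probability all sizes are at least $\rho|Z|/2$ and all pairwise intersections are at most $3\rho^2|Z|$. The pairwise similarities are then at most $6\rho\le j_2$.

Use the tests $(P,P,R)$ for distinct sets $P,R$ of this family. A monotone map passing them gives $N$ distinct fingerprints between $h(Y)$ and $h(Z)$. Only $2^{w(Z)-w(Y)}$ such fingerprints exist. □

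### 4.3 The ladder

Our second family spans many scales with boundedly many sets at each scale. Assume $\sqrt{j_1}<\mu$ and fix $0<\beta<\gamma^*$. By (2), $1+j_1^\beta<2\mu^\beta$. For $z>1$ close enough to $1$, there are therefore positive integers $r,t$ with

$$\tfrac12<z^{-r}<\mu,\qquad z^{-t}>j_1,\qquad1+z^{-\beta t}<2z^{-\beta r}.\tag{5}$$

Since $2z^{-\beta t/2}\le1+z^{-\beta t}$, we have $t>2r$.

Let $H\ge r$ be a large constant, and put $\kappa(a)=\lceil z^{\min(a,H)}\rceil$ for $a\ge0$. The items form disjoint *generations* $g=0,\dots,H+L$. Generation $g$ consists of $\kappa(H)$ disjoint blocks of $\lceil z^g\rceil$ items each.

For $H\le i\le H+L$, *level $i$* contains every set made of exactly $\kappa(i-g)$ blocks from each generation $g\le i$. Generations $g\le i-H$ are taken whole, so a level has at most $2^{H\kappa(H)}$ sets. Each set has a subset at every lower level and a superset at every higher level. Between two nested sets there is a set at every intermediate level.

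**Sizes:** A set at level $i$ has size

$$\sum_{a=0}^{H}\lceil z^a\rceil\lceil z^{i-a}\rceil+\kappa(H)\sum_{g<i-H}\lceil z^g\rceil=(H+O(1))z^i.$$

The $O(1)$ is independent of $H$ and $i$, because the rounding errors and the last sum are bounded by geometric series. As $H\to\infty$, the similarity of nested sets $t$ levels apart therefore tends to $z^{-t}>j_1$.

**Splits:** Let $Z$ be at level $i+r$, and order its blocks arbitrarily within each generation. In generation $i-a$, for each $a\ge0$, give the first $\kappa(a)$ blocks of $Z$ to $P$ and the last $\kappa(a)$ to $R$. We call the level-$i$ sets $P,R$ a *split* of $Z$.

For $a\le H-r$, they share $2\kappa(a)-\kappa(a+r)=(2-z^r)z^a+O(1)$ blocks. The other generations contribute $O(z^i)$ items. Hence $|P\cap R|=((2-z^r)H+O(1))z^i$, and $J(P,R)$ tends to $2z^{-r}-1<j_2$.

Both limits are uniform in $i$. We fix $H$ so large that $(P,Q,R)$ is a test whenever $P,R$ is a split at level $i$ and $Q$ is nested with $P$ at level $i\pm t$.

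## 5 Lower Bounds

### 5.1 Growth of the weights

Given a monotone map, let $\omega_i$ be the smallest weight at level $i$. This sequence is nondecreasing.

**Lemma 4.** *For every $\gamma\in(0,\beta)$ there is a constant $\ell$ with the following property. If a monotone map passes every test formed from sets of levels $i_0,\dots,i_0+\ell$, then $\omega_{i_0}\ge1$ and $\omega_{i_0+\ell}\ge z^{\gamma\ell}\omega_{i_0}$.*

*Proof.* Renumber the levels $0,\dots,\ell$, with $\ell\ge t$. By symmetry among blocks, each set at level $0$ is the first member of a test, so its fingerprint is nonempty. All weights at these levels are thus positive.

Let $P,R$ be a split of $Z$, and let $Q$ be nested with $P$ at a distance of $t$ levels. Since $h(P)\cup h(R)\subseteq h(Z)$,

$$\frac{w(P)+w(R)}{w(Z)}-1\le\widehat J(P,R)<\widehat J(P,Q)=\frac{\min(w(P),w(Q))}{\max(w(P),w(Q))}.\tag{6}$$

*Step 1: a maximum principle.* Put $v_i=1/\omega_i$. For $0\le i\le\ell-t$, take a lightest $Z$ at level $i+r$. Split it so that $w(P)\le w(R)$, and take $Q\supset P$ at level $i+t$. Then (6) gives $2/w(Z)<1/w(P)+1/w(Q)$, and so

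$$2v_{i+r}<v_i+v_{i+t}.$$

Let $y_i=v_i-v_{\ell-t}-v_0z^{\beta(r-i)}$. Since $v$ is nonincreasing, $y_i\le0$ for $i<r$ and for $i>\ell-t$. At every other index, the last display and (5) give $2y_i<y_{i-r}+y_{i-r+t}$, so the maximum of $y$ is not attained there. Hence, for all $i$,

$$v_i-v_{\ell-t}\le v_0z^{\beta(r-i)}.\tag{7}$$

*Step 2: weights cannot stagnate.* Inequality (7) alone would allow the weights to level off. To exclude this, choose $c>0$ with $2(1+c)<t/r$, and an integer $W>2t$ with

$$\frac tr\Big(1-\frac{2t}{W-2t}\Big)\ge2(1+c).\tag{8}$$

We claim that $\omega_{i+W}\ge(1+c)\omega_i$ for $0\le i\le\ell-W$.

Suppose not, and let $T$ be a lightest set at level $i+W$. The weights of its subsets at levels $i,\dots,i+W$ are within a factor $1+c$ of each other. For such subsets, (6) implies

$$|w(Q)-w(P)|<(1+c)\big(2w(Z)-w(P)-w(R)\big).$$

Average this inequality over all permutations of the blocks of $T$ within each generation. These permutations preserve splits and inclusions, and act transitively on the subsets of $T$ at each level. Let $x_j$ be the mean weight of these subsets at level $i+j$. The same averaging shows that $x_j$ is nondecreasing. For $t\le j\le W-t$ we obtain

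$$x_j-x_{j-t}<2(1+c)(x_{j+r}-x_j),\tag{9}$$

$$x_{j+t}-x_j<2(1+c)(x_{j+r}-x_j).\tag{10}$$

Fix an integer $a\in[t,W-t]$. Add (9) for $t\le j\le a$ and (10) for $a<j\le W-t$, and expand both sides in the increments $d_e=x_{e+1}-x_e\ge0$. The right side is $2(1+c)\Sigma$, where

$$\Sigma=\sum_en_ed_e,\qquad n_e=\#\{j\in[t,W-t]:j\le e<j+r\}\le r.$$

On the left, the coefficient of $d_e$ is at least $(t/r)n_e$ whenever $|e-a|\ge t$. There are two cases.

- If $e\le a-t$ and $n_e>0$, then $e\ge t$. All $t$ indices $j\in(e,e+t]$ contribute through (9).
- If $e\ge a+t$, put $f=(e-W+t)_+$. The coefficient from (10) is $(t-f)_+$, while $n_e=(r-f)_+$.

It follows that

$$\frac tr\Big(\Sigma-\sum_{|e-a|<t}n_ed_e\Big)<2(1+c)\Sigma.$$

On average over $a$, the subtracted sum is at most $2t\Sigma/(W-2t)$. This contradicts (8) and proves the claim.

*Step 3: conclusion.* Take $\ell\ge t+W$ and $i=\ell-t-W$. The claim and (7) give

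$$c\,v_{\ell-t}\le v_i-v_{\ell-t}\le v_0z^{\beta(r+t+W-\ell)}.$$

Thus $\omega_\ell\ge\omega_{\ell-t}\ge c\,z^{\beta(\ell-r-t-W)}\omega_0$. Since $\beta>\gamma$, this is at least $z^{\gamma\ell}\omega_0$ for a large enough constant $\ell$. □

### 5.2 The cost of any tailored hash

**Theorem 3.** *Fix $k$, $0<j_2<j_1<1$ and $C_0\ge3$. For (b) and (c), assume also $\sqrt{j_1}<\mu$ and fix $\gamma\in(0,\gamma^*)$. There is $c>0$ such that, for all large $\Delta$ and all $n\ge\Delta^3$, each statement below holds on some dataset with at most $n$ users, spread at most $\Delta$, and profiles of at least $C_0\log_2n$ items.*

*(a) Every OR-fingerprinting with $b\le c\log\Delta\log n$ fully misleads some user.*

*(b) Every OR-fingerprinting with $b\le c\Delta^\gamma\log n$ fully misleads some user.*

*(c) Every OR-fingerprinting with $b\le\Delta^\gamma$ fully misleads at least $cn$ users.*

*Proof.* Shorter fingerprints can be padded with zeros, so we take the largest permitted $b$. Let $s=\lceil C_0\log_2n\rceil$ and $N=\lfloor n^{1/8}\rfloor$.

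(a) Take a chain $Z_0\subset\dots\subset Z_S$ with $|Z_i|=sD^i$ and $S=\lfloor\log_D\Delta\rfloor$. Apply Lemma 3 to each consecutive pair. A monotone map passing all the resulting tests has $b\ge S\log_2N$. For small $c$, some test therefore fails.

(b) Choose $\gamma<\gamma'<\beta<\gamma^*$, and take $\ell$ from Lemma 4 for $\gamma'$. Use a ladder with $L=\ell S$, viewed as $S$ segments of $\ell$ steps, and include all tests within each segment. Replace every item by $Ds$ copies. Add the tests of Lemma 3, with $Y=\emptyset$, for each set $Z$ of the lowest level. Choose $S$ maximal subject to a spread of at most $\Delta$, so that $z^{\ell S}=\Theta(\Delta)$.

If a monotone map passes all these tests, every weight at the lowest level is at least $\log_2N$. Lemma 4 then gives $b\ge z^{\gamma'\ell S}\log_2N$. Again some test fails.

(c) Keep only the ladder tests of (b), of which there are $O(S)$. Suppose that $S'$ segments contain no failed test. Lemma 4 and the monotonicity of $\omega_i$ give $b\ge z^{\gamma'\ell S'}$, so $S'\le(\gamma/\gamma')S+O(1)$. Each test lies in at most two segments. A constant fraction of the tests therefore fails.

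In all three cases there are $m=O(\Delta\log n)$ items and $O(n^{1/4}\log\Delta)$ tests. The failing fraction $\delta$ thus satisfies $\delta n=\Omega(n^{3/4}/\log n)$. Meanwhile $bm=O(\Delta^2\log^2n)=O(n^{2/3}\log^2n)$. Lemma 2 applies for large $\Delta$ and gives the three datasets. □

Parts (a) and (b) complete the proof of Theorem 1, with (a) covering the boundary case $\gamma^*=0$. Since $C_0$ is arbitrary, Theorem 1 also holds for SHFs proper, over datasets whose profiles have at least a large constant times $\log n$ items. This constant depends on the precision sought in the exponent.

## 6 Sensitivity Analysis

### 6.1 Impact of the tolerated loss

The *loss* of a user is its average true similarity to an exact neighborhood, minus that to its worst admissible neighborhood.

**Corollary 1.** *Fix $k$ and $\varepsilon\in(0,1)$, and let $\Delta\to\infty$ with $n\ge\Delta^3$. The worst-case length that a tailored OR-fingerprinting needs to keep every user's loss at most $\varepsilon$ is $\Theta(\log\Delta\log n)$ if $\varepsilon>1/4$. If $\varepsilon<1/4$, it is $\Delta^{\gamma(\varepsilon)+o(1)}\log n$, where $\gamma(\varepsilon)$ is the root in $(0,1)$ of*

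$$1+\varepsilon^\gamma=2^{1-\gamma}.$$

*Proof.* Define $\varepsilon_\gamma$ by $M_\gamma(1,\varepsilon_\gamma)=1/2$. It decreases strictly and continuously from $\varepsilon_0=1/4$ to $\varepsilon_1=0$, and $\gamma(\cdot)$ is its inverse.

The function $J\mapsto2M_\gamma(1,J)-1$ vanishes at $\varepsilon_\gamma$ and has derivative $(M_\gamma(1,J)/J)^{1-\gamma}\ge1$. As similarities are nonnegative, the conclusion of (4) implies

$$J(P,R)\ge J(P,Q)-\varepsilon_\gamma-\eta.$$

Pair each omitted exact neighbor $Q$ with a wrongly included neighbor $R$. The loss is then at most $\varepsilon_\gamma+\eta$, which gives the upper bounds.

For the lower bounds, take $j_2$ small and $j_1=\varepsilon+2j_2$. A fully misled user loses more than $\varepsilon$, so Theorem 3(a) applies. If $\varepsilon<1/4$ and $0<\gamma<\gamma(\varepsilon)$, then $M_\gamma(1,j_1)<1/2<\mu$ for small $j_2$. Hence $\gamma<\gamma^*$ and Theorem 3(b) applies. □

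**Table 1.** Optimal exponent of the spread as a function of the tolerated loss.

| $\varepsilon$ | 0.05 | 0.10 | 0.15 | 0.20 | above 0.25 |
|---|---|---|---|---|---|
| exponent | 0.91 | 0.78 | 0.60 | 0.35 | 0 (logarithmic) |

At $\varepsilon=1/8$, the exponent is exactly $\log_2\frac{1+\sqrt5}{2}\approx0.694$.

### 6.2 Impact on KNN quality

The quality measure of [9] is the average similarity of the computed graph divided by that of the exact graph, which we denote $\sigma$. The upper bounds of Corollary 1 guarantee a quality of at least $1-\varepsilon/\sigma$.

In the other direction, every $\gamma<1$ lies below $\gamma^*$ for suitable thresholds. Theorem 3(c) then gives datasets on which every hash function of length $\Delta^\gamma$ has quality at most $1-c(j_1-j_2)$, when ties are broken unfavorably. With random ties, the same holds in expectation with a smaller $c$. A quality tending to $1$ therefore requires $\Delta^{1-o(1)}$ bits in the worst case.

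## 7 Going Beyond

The polynomial cost arises from combining GoldFinger's two design choices, the OR encoding and the estimator (1). Known techniques avoid it by giving up either one.

**Changing the estimator:** For $\gamma=0$, Lemma 1 shows that

$$e^{(w(P)-w(P\cup Q))/K}+e^{(w(Q)-w(P\cup Q))/K}-1=J(P,Q)+O(\theta).$$

This is the usual inclusion–exclusion estimate for cardinality sketches (see [7]). It achieves any fixed loss with $O(\log\Delta\log n)$ bits, but the KNN algorithm must then use a similarity other than Jaccard's index.

**Changing the encoding:** Take $O(\log n)$ one-bit MinHash values [12] and write each as 01 or 10. All fingerprints then have equal weight, so (1) increases with the agreement rate, which concentrates around $(1+J)/2$. This also achieves any fixed loss, but an item can no longer be inserted with a bitwise OR.

## 8 Conclusion

For fixed $k$ and tolerances, and $n\ge\Delta^3$, we have determined the exponent with which GoldFinger's worst-case length must grow with the spread of profile sizes. A skewed random hash attains it, and knowledge of the dataset cannot improve it. The dependence is logarithmic when each user may lose more than $1/4$, and polynomial when the tolerated loss is below $1/4$.

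These results are asymptotic and their constants are large. They do not predict performance at 1024 bits, nor do they exclude gains from learning on particular datasets. The exact exponent for a fixed loss averaged over all users remains open, as does the precise length at the transition.
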